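\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}

\title{Hierarchical Clustering: Constant-Factor Approximation\\
for Slowly Growing Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CKMM} call a cost function for hierarchical clustering
\emph{admissible} if, on inputs that have a ground-truth hierarchy, its
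minimizers are exactly the ground-truth trees. The best-known example,
Dasgupta's cost, has no constant-factor approximation under the Small-Set
Expansion hypothesis. We show that this obstacle is not inherent in
admissibility.

We give a deterministic polynomial-time algorithm that, on any weighted
similarity graph, outputs a single tree that is a constant-factor approximation
for every \emph{slow} admissible cost function. Slow means that squaring the
size of a cluster multiplies the price of cutting an edge in it by at most a
constant, and the ratio depends only on that constant. There are slow admissible
functions of growth $\log^p n$ for every fixed $p>0$, and we show that these
have no approximation scheme unless $\mathrm{P}=\mathrm{NP}$. The same tree is
an $80$-approximation for Dasgupta's logarithmic cost. Its leaf order is a
constant-factor approximation for minimum logarithmic arrangement, when an edge
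of length $d$ costs $\log(1+d)$.

The main ingredient is a new guarantee for small-set expansion. Fix $\alpha>1$
and $c>2$ with $1/\alpha+2/c<1$. If some set of at most $k$ vertices has
expansion $\phi$, we find in polynomial time a set of at most $k^c$ vertices with
expansion at most $\alpha\phi$. At the price of this increase in size, we avoid
both the square root lost by random walks and the logarithmic factors lost by
convex relaxations. The algorithm is a nonlinear diffusion computed by minimum
cuts.
\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{hierarchical clustering} of a dataset is a rooted binary tree with the
datapoints at its leaves. Each node stands for the cluster of points below it.
The data are given as a graph whose edge weights measure similarity, and a good
tree keeps the two ends of a heavy edge together until the clusters are small.

\citet{Das16} made this into an optimization problem. An edge pays its weight
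times $f(x)$, where $x$ is the size of the smallest cluster containing both
ends. His main choice was $f(x)=x$, and he also proposed other increasing
functions, such as $\ln(1+x)$. \citet{CKMM} asked which objectives of this kind
deserve to be optimized. They let an edge pay $g(a,b)$ per unit of weight when it
is cut by a split into clusters of sizes $a$ and $b$. They call $g$
\emph{admissible} if, on every input generated from an ultrametric, the optimal
trees are exactly the generating trees, and they characterize the admissible
functions.

\subsubsection*{Choosing an Objective Function That Can Be Optimized.}

The characterization leaves a large family to choose from. All its members agree
on perfect inputs, so it makes sense to prefer those that can be optimized well
on imperfect ones. For Dasgupta's linear cost there is an $O(\sqrt{\log n})$
approximation, and constant factors are ruled out under the Small-Set Expansion
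hypothesis \citep{RP16,CC17,CKMM}. For this reason, constant-factor guarantees
have been sought by restricting the input or by passing to a maximization
problem. At the other extreme, if $g$ lies between two positive constants, then
every tree is a constant-factor approximation and the guarantee is empty. We
study the question left between these extremes.
\begin{quote}
\emph{Is there an unbounded admissible cost function that can be approximated
within a constant factor on all similarity graphs?}
\end{quote}
The answer is yes. It holds for a whole range of growth rates, and one tree
serves for the entire range.

\subsection*{Algorithmic Results}

\noindent\textbf{One tree for all scales.}
Let $\cut_k$ be the least weight that must be removed to break the graph into
pieces of at most $k$ vertices. In any tree, the edges that are cut in clusters
of size more than $k$ weigh at least $\cut_k$. We compute a tree $T$ such that
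\begin{equation}\label{eq:intro}
 \text{for every $k$, the edges cut in clusters of size more than $k^5$ weigh
 at most $16\cut_k$.}
\end{equation}
So $T$ is within a constant factor of optimal for any objective that changes by a
constant factor when cluster sizes are raised to a fixed power. This covers the
costs $\ln^p(1+x)$ and admissible functions with the same growth.

\smallskip
\noindent\textbf{Small sets with small expansion.}
The difficulty in \eqref{eq:intro} is already present in finding one piece.
Suppose that a set $S$ of $k$ vertices has expansion $\phi$. Rounding a linear or
semidefinite relaxation loses a logarithmic factor. Random walks lose no
logarithm if the output may have size polynomial in $k$, but they turn
conductance $\phi$ into $\sqrt\phi$.

The square root appears because a random walk sends little mass along an edge
whose ends hold nearly equal amounts. We use a diffusion in which every downhill
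edge runs at full capacity, however gentle the slope. An edge from a vertex $u$
of height $h(u)$ to a lower vertex $v$ carries $w(u,v)h(u)$. The maximum height
then falls at a rate that is at least \emph{linear} in the expansion of the top
level. On the other hand, we show that $\sum_{u\in S}\sqrt{h(u)}$ falls at rate at
most $\phi/2$, if $S$ is first replaced by a suitable subset. The two estimates
are compatible only if one of the top levels has expansion close to $\phi$ or
smaller.

\subsection{Summary of Our Contributions}

All our algorithms are deterministic, run in polynomial time, and accept
arbitrary nonnegative edge weights. Below, $\alpha>1$ and $c>2$ are fixed
constants with $1/\alpha+2/c<1$.
\begin{itemize}
\item Hierarchical clustering. We compute a tree satisfying \eqref{eq:intro}
(Theorem~\ref{thm:profile}). It is a $32D^3$-approximation for every nonnegative
admissible $g$ such that $g(2j^2,1)\le D\,g(j,1)$ for all $j\ge1$. It is also a
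$16\cdot5^p$-approximation for Dasgupta's cost with $f(x)=\ln^p(1+x)$
(Theorem~\ref{thm:main}).
\item Small-set expansion. We find a set of at most $k^c$ vertices whose
expansion is at most $\alpha$ times the best expansion of a set of at most $k$
vertices (Theorem~\ref{thm:sse}). The factor $\alpha$ may be arbitrarily close
to $1$ if $c$ is large.
\item Flat clustering. We find a partition into parts of at most $k^c$ vertices
that cuts weight at most $2\alpha\cut_k$ (Theorem~\ref{thm:flat}).
\item Graph layout. We give a $240$-approximation for minimum logarithmic
arrangement with edge cost $\log(1+d)$ (Corollary~\ref{cor:mloga}).
\item Hardness. For every fixed $p>0$, objectives that charge $(1+o(1))\ln^p x$
in clusters of size $x$ have no approximation scheme unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:apx}).
\end{itemize}
Under the Small-Set Expansion hypothesis some restriction on growth is needed,
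because the linear cost is admissible. We do not settle the growth rates
between polylogarithmic and polynomial, and we do not improve the worst-case
ratio for the linear cost.

\subsection{Related Work}

Our starting point is the paper of \citet{CKMM}. They and, independently,
\citet{CC17} showed that recursive sparsest cut approximates the linear cost
within $O(\sqrt{\log n})$. For general $f$, \citet{RP16} obtain $O(\log n)$, and
\citet{CC17} obtain $O(c_f\sqrt{\log n})$ for a parameter $c_f$ that has order
$\log n$ when $f$ is logarithmic. For $f(x)=\ln(1+x)$ these bounds are no better
than the $O(\log n)$ achieved by an arbitrary tree. \citet{TA26} give further
explicit admissible objectives and study a max-type variant. Constant factors
are known for special inputs, such as well-clustered graphs \citep{MS21}. We know
of no published constant-factor guarantee on general graphs for an unbounded
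admissible cost function. Our costs depend on numbers of leaves. We make no claim
about objectives normalized by degrees, such as the structural entropy of
\citet{LP16}.

Minimum logarithmic arrangement was introduced by \citet{CKL09} as a model of
graph compression. For the version considered here every ordering is an
$O(\log n)$-approximation. \citet{MP22} obtain better ratios for restricted
classes of graphs.

\paragraph{On small sparse cuts.}
The closest results to Theorem~\ref{thm:sse} are those of \citet{KL12} and
\citet{OT12}, which are related to earlier work of \citet{ABS10}. If a set of
volume $k$ has conductance $\phi$, they find a set of volume $O(k^{1+\eps})$ and
conductance $O(\sqrt{\phi/\eps})$. We remove the square root, but our exponent
must exceed $2$. With little or no increase in size, the known ratios are
logarithmic \citep{BFK14,ALLS24}. For partitions into pieces of size $k$, see the
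$O(\log k)$-approximation of \citet{Lee17}, and the constant factor of
\citet{GLL19}, which takes time exponential in $k$. Flow-based local methods
\citep{AL08,WFH17,FWY20} also avoid the square root, under assumptions on a seed
set or on the internal connectivity of the target. Recent preprints show that
uniform sparsest cut \citep{OAI26}, minimum bisection and minimum linear
arrangement \citep{Bon26} are NP-hard to approximate within any constant. We do
not use these hardness results.

\paragraph{On the techniques.}
The plan of comparing an upper and a lower bound on the spread of a diffusion is
taken from the random-walk papers above. Our diffusion is a graph analogue of the
flux-limited equation $\partial_t h=\operatorname{div}(h\nabla h/|\nabla h|)$
studied by \citet{ACMM07}. We compute it by a peeling procedure that resembles the
decomposition of \citet{Fuj80}. Inequality~\eqref{eq:trace} below is the
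optimality condition familiar from flow-based cut improvement. The new step is to
combine it with saturation and a square-root potential
(Lemma~\ref{lem:persist}). The passage from sets to trees uses known ideas: covering
by multiplicative weights, as in \citet{GK07} and \citet{BFK14}, the rounding of
\citet{KT02}, and doubling, as in incremental clustering \citep{LNRW10}.

\section{Preliminaries}

\subsection{Notation}

The input is a graph $G=(V,E,w)$ with $n$ vertices and positive rational weights
written in binary. We set $w(u,v)=0$ for non-edges and write $w(E)$ for the total
weight. For disjoint sets $A,B$, let $w(A,B)$ be the weight of the edges between
them, and let $\delta(A)=w(A,V\setminus A)$. For a function $\mu$ on $V$, let
$\mu(A)=\sum_{u\in A}\mu(u)$.

The \emph{weight} of a partition of $V$ is the total weight of the edges joining
different parts. For an integer $k\ge1$, let $\cut_k$ be the least weight of a
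partition whose parts have at most $k$ vertices.

A \emph{cluster tree} $T$ is a rooted binary tree with leaf set $V$. A
\emph{cluster} is the set of leaves below a node. For an edge $e$, let $|T_e|$ be
the size of the smallest cluster containing both ends of $e$. Define
\[
 W_T(x)=\sum_{e:\,|T_e|>x}w(e),\qquad
 \cost_f(T)=\sum_{e}w(e)f(|T_e|).
\]
The maximal clusters of size at most $k$ form a partition of weight $W_T(k)$.
Hence
\begin{equation}\label{eq:lower}
 \cut_k\le W_T(k)\qquad\text{for every cluster tree $T$ and every $k\ge1$.}
\end{equation}
We call a pair of rational constants $(\alpha,c)$ \emph{feasible} if $\alpha>1$,
$c>2$ and $1/\alpha+2/c<1$. For example, $(2,5)$ is feasible. The polynomials
bounding our running times depend on this pair.

\subsection{Admissible Cost Functions}

Let $g$ be a nonnegative function of two positive integers. A node of $T$ whose
children have clusters $A$ and $B$ costs $w(A,B)\,g(|A|,|B|)$, and $\Gamma_g(T)$
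is the sum of these costs. We use admissibility only through its
characterization.

\begin{theorem}[{\citealp[Theorem 3.4]{CKMM}}]\label{thm:ckmm}
The function $g$ is admissible if and only if it is symmetric, it is strictly
increasing in each argument, and for each $j$ all cluster trees of the unit-weight
clique on $j$ vertices have the same cost $\kappa(j)$.
\end{theorem}

\begin{definition}[Slow Cost Function]
Write $\gamma(j)=g(j,1)$. A nonnegative admissible function $g$ is
\emph{$D$-slow} if $\gamma(2j^2)\le D\gamma(j)$ for all $j\ge1$. It is
\emph{slow} if it is $D$-slow for some constant $D$.
\end{definition}

The values $\gamma(j)$ control all of $g$.

\begin{lemma}\label{lem:gamma}
If $g$ is nonnegative and admissible and $x=a+b$, then
$\gamma(\lceil x/2\rceil)\le g(a,b)\le2\gamma(x)$.
\end{lemma}
\begin{proof}
Assume $a\ge b$. The lower bound follows from monotonicity. A tree for the clique
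whose root splits it into $a$ and $b$ vertices shows that
$ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b)$. As $\kappa(1)=0$, this includes the
identity $\kappa(i+1)-\kappa(i)=i\gamma(i)$. Since $\kappa(b)\ge0$,
\[
 ab\,g(a,b)\le\sum_{i=a}^{a+b-1}i\gamma(i)\le b\cdot2a\cdot\gamma(x).\qedhere
\]
\end{proof}

Unbounded slow functions exist at every polylogarithmic rate.

\begin{proposition}\label{prop:examples}
For every $p>0$, the function
\[
 g_p(a,b)=\frac1{ab}\sum_{i=1}^{a}\sum_{j=1}^{b}\ln^p(i+j)
\]
is admissible and slow. Moreover $g_p(a,b)=(1+o(1))\ln^p(a+b)$ as $a+b\to\infty$.
\end{proposition}
\begin{proof}
The function is symmetric. Increasing $a$ adds a row whose average exceeds that of
all earlier rows, so $g_p$ is strictly increasing. Take any tree for a clique and
list its leaves from left to right. At a node, the $i$th leaf to the left of the
split and the $j$th leaf to its right are at distance $i+j-1$ in the list. So the
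tree costs the sum, over all pairs of leaves, of $\ln^p(1+\text{distance})$. This
sum does not depend on the tree, and Theorem~\ref{thm:ckmm} applies.

Next, $\gamma(j)=\frac1j\sum_{i\le j}\ln^p(i+1)$ is positive and equals
$(1+o(1))\ln^pj$, so $g_p$ is slow. The last assertion follows from
$\gamma(\lceil(a+b)/2\rceil)\le g_p(a,b)\le\ln^p(a+b)$.
\end{proof}

\section{Small Sparse Sets: A Diffusion with Saturated Edges}\label{sec:sse}

In Section~\ref{sec:flat} we will need to measure expansion against arbitrary
vertex weights, while still bounding the number of vertices. For a nonnegative,
nonzero function $\mu$ on $V$, let
\[
 \phi_k(\mu)=\min\left\{\frac{\delta(S)}{\mu(S)}\;:\;|S|\le k,\ \mu(S)>0\right\}.
\]
The choice $\mu\equiv1$ gives edge expansion, and weighted degrees give
conductance.

\begin{theorem}\label{thm:sse}
Fix a feasible pair $(\alpha,c)$. There is a deterministic polynomial-time
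algorithm that, given $G$, a nonnegative nonzero rational $\mu$, and
$1\le k\le n$, returns a set $B$ with
\[
 |B|\le k^c,\qquad\mu(B)>0,\qquad\delta(B)\le\alpha\,\phi_k(\mu)\,\mu(B).
\]
\end{theorem}

\subsection{The Diffusion}

Think of a vertex $u$ as a vessel of cross-section $\mu(u)$, filled to height
$h(u)$. Every vessel also has a leak of capacity $\rho>0$. The leak will let us
control the number of vertices in the output, even where $\mu$ vanishes. Put
\[
 \nu(A)=\mu(A)+\rho|A|,\qquad\delta_\rho(A)=\delta(A)+\rho|A|.
\]
Algorithm~\ref{alg:step} performs one step of the diffusion. It fixes the new
heights from the top down. We call the sets $A$ that it selects \emph{layers}.

\begin{algorithm}[ht]
\caption{One Step of the Saturated Diffusion}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$, $\mu$, $\rho>0$, and heights $h\ge0$.
\State $R\gets V$, and $m(u)\gets\mu(u)h(u)$ for all $u$
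\While{$R\neq\emptyset$}
\State Find a nonempty $A\subseteq R$ maximizing
$\lambda=\dfrac{m(A)}{\nu(A)+w(A,R\setminus A)}$\label{line:ratio}
\State $h'(u)\gets\lambda$ for all $u\in A$
\State $m(v)\gets m(v)+\lambda\,w(A,\{v\})$ for all $v\in R\setminus A$
\State $R\gets R\setminus A$
\EndWhile
\State \Return $h'$
\end{algorithmic}
\end{algorithm}

The first lemma says that the step is realized by a flow that saturates every
downhill edge.

\begin{lemma}\label{lem:flow}
The values $\lambda$ of successive layers are non-increasing. Moreover, there is a
function $J$ on ordered pairs of vertices, with $J(u,v)=-J(v,u)$, such that for
all $u,v$,
\begin{align}
 \mu(u)h(u)&=(\mu(u)+\rho)\,h'(u)+\sum_{z\in V}J(u,z),\label{eq:balance}\\
 J(u,v)&\le w(u,v)\,h'(u),\quad\text{with equality if }h'(u)>h'(v).
 \label{eq:saturate}
\end{align}
\end{lemma}

For $\theta>0$, call a set $S$ a \emph{$\theta$-core} if it maximizes
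$\theta\mu(X)-\delta_\rho(X)$ over its own subsets $X\subseteq S$. The second
lemma says that a core drains slowly, wherever inside it the mass may be.

\begin{lemma}\label{lem:persist}
If $S$ is a $\theta$-core, then for every input $h$ to Algorithm~\ref{alg:step},
\[
 \Big(\sum_{u\in S}\mu(u)\sqrt{h(u)}\Big)^2\le
 (1+\theta)\Big(\sum_{u\in S}\mu(u)\sqrt{h'(u)}\Big)^2.
\]
\end{lemma}

We prove both lemmas in Section~\ref{sec:lemmas}, after deriving the theorem.

\subsection{Finding the Set}

The \emph{diffusion from $s$} starts with $h_0(s)=1$ and $h_0=0$ elsewhere. It
obtains $h_t$ from $h_{t-1}$ by Algorithm~\ref{alg:step}. Let $A_t$ be the first
layer of step $t$, and let $\lambda_t=\max_uh_t(u)$. By Lemma~\ref{lem:flow},
$h_t=\lambda_t$ on $A_t$.

\begin{proposition}\label{prop:diffusion}
Let $\theta>0$ and $\beta>1$, and put
\[
 q=\frac{1+\beta\theta}{1+\theta},\qquad c'=2+\frac{2\ln(1+\theta)}{\ln q}.
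\]
Let $S$ be a $\theta$-core, let $s\in S$ have $\mu(s)>0$, and let
$K=\mu(S)/\mu(s)$. In the diffusion from $s$ there is a step $t$, with
$1\le t\le1+2\log_qK$, such that
\[
 \mu(A_t)>0,\qquad\delta_\rho(A_t)\le\beta\theta\,\mu(A_t),\qquad
 \mu(A_t)+\delta_\rho(A_t)\le(1+\theta)\,\mu(s)K^{c'}.
\]
\end{proposition}
\begin{proof}
Applying Lemma~\ref{lem:persist} $j$ times gives
$\mu(s)^2\le(1+\theta)^j\mu(S)^2\lambda_j$, that is,
\begin{equation}\label{eq:high}
 \lambda_j\ge K^{-2}(1+\theta)^{-j}\qquad(j\ge0).
\end{equation}
Summing \eqref{eq:balance} over $u$ shows that the mass $\sum_u\mu(u)h_j(u)$ never
increases, so it is at most $\mu(s)$. By the definition of the first layer, for
$j\ge1$,
\begin{equation}\label{eq:top}
 \lambda_j\big(\mu(A_j)+\delta_\rho(A_j)\big)=\sum_{u\in A_j}\mu(u)h_{j-1}(u)
 \le\min\{\lambda_{j-1}\mu(A_j),\ \mu(s)\}.
\end{equation}
The left side is positive, so $\mu(A_j)>0$.

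Suppose that $\delta_\rho(A_i)>\beta\theta\mu(A_i)$ for all $1\le i\le j$. Then
\eqref{eq:top} gives $\lambda_j\le(1+\beta\theta)^{-j}$, and comparison with
\eqref{eq:high} gives $q^j\le K^2$. Hence there is a first step $t$ with
$\delta_\rho(A_t)\le\beta\theta\mu(A_t)$, and it satisfies $q^{t-1}\le K^2$.
Equivalently, $(1+\theta)^{t-1}\le K^{c'-2}$. Using \eqref{eq:top} and
\eqref{eq:high} again,
\[
 \mu(A_t)+\delta_\rho(A_t)\le\frac{\mu(s)}{\lambda_t}
 \le\mu(s)K^2(1+\theta)^t\le(1+\theta)\mu(s)K^{c'}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
\emph{Constants.} Since $(\alpha,c)$ is feasible, there is a rational
$\beta\in(1,\alpha)$ with $2+2/(\beta-1)<c$. As $\theta\to0$, the exponent $c'$ of
Proposition~\ref{prop:diffusion} tends to $2+2/(\beta-1)$. Fix a rational
$\theta>0$ for which $c'<c$. Let $\eta=(1-\beta/\alpha)/3$, and fix $k_0$ so that
\begin{equation}\label{eq:k0}
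 \frac{2(1+\theta)}{\eta\theta}\,k^{c'}\le k^c\qquad\text{for all }k\ge k_0.
\end{equation}

\emph{Algorithm.} Scale $w$ and $\mu$ to be integral, and write
$\phi=\phi_k(\mu)$. If $k<k_0$, examine all sets of at most $k$ vertices. If some
connected component has at most $k$ vertices and positive $\mu$-weight, return it.
Otherwise $\phi>0$. Let $S^*$ be a set attaining $\phi$. Then
$1/\mu(V)\le\phi\le w(E)$ and $1\le\mu(S^*)\le\mu(V)$. So we can list polynomially
many pairs $(\tau,\rho)$, with $\tau$ an integer power of $1+\eta$ and $\rho$ an
integer power of $2$, one of which satisfies
\begin{equation}\label{eq:guess}
 (1-3\eta)\theta\le\tau\phi\le(1-2\eta)\theta,\qquad
 \tfrac12\eta\theta\mu(S^*)\le\rho k\le\eta\theta\mu(S^*).
\end{equation}
For each listed pair and each $s$ with $\mu(s)>0$, run $1+\lfloor2\log_qk\rfloor$
steps of the diffusion from $s$, with edge weights $\tau w$ and leak $\rho$. Among
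all first layers $A$ with $|A|\le k^c$ and $\mu(A)>0$, return one minimizing
$\delta(A)/\mu(A)$.

\emph{Correctness.} Consider a pair satisfying \eqref{eq:guess}. We keep $\delta$
for the weights $w$, so in this run $\delta_\rho(X)=\tau\delta(X)+\rho|X|$. By
\eqref{eq:guess}, $\delta_\rho(S^*)\le(1-\eta)\theta\mu(S^*)$. Let $S$ maximize
$\theta\mu(X)-\delta_\rho(X)$ over $X\subseteq S^*$. Then $S$ is a $\theta$-core.
The maximum is positive, so $\mu(S)>0$. Let $s$ be a vertex of $S$ of largest
$\mu$-weight, so that $K=\mu(S)/\mu(s)\le k$.

Let $A$ be the layer given by Proposition~\ref{prop:diffusion}. It has
$\mu(A)>0$ and
\[
 \frac{\delta(A)}{\mu(A)}\le\frac{\beta\theta}{\tau}
 \le\frac{\beta\phi}{1-3\eta}=\alpha\phi.
\]
Also
\[
 \rho|A|\le\delta_\rho(A)\le(1+\theta)\mu(S)K^{c'-1}
 \le(1+\theta)\mu(S^*)k^{c'-1}.
\]
By \eqref{eq:guess} and \eqref{eq:k0}, this gives $|A|\le k^c$.

\emph{Running time.} For a fixed $z\ge0$, minimizing
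$z\,(\nu(A)+w(A,R\setminus A))-m(A)$ over $A\subseteq R$ is a minimum cut problem,
since the objective is a cut function plus a sum of vertex terms. The minimum is
negative exactly when some nonempty set has ratio greater than $z$. So
Line~\ref{line:ratio} can be solved exactly by binary search, in time polynomial in
the bit length of its data.

It remains to bound this length. In a run, multiply $\mu$, $\rho$ and the edge
weights by a common integer to make them integral. This does not change the
heights. Processing a layer multiplies a common denominator of all masses and
heights by the integer $\nu(A)+w(A,R\setminus A)$, which has polynomially many
bits. A run has $O(n\log(k+1))$ layers, and all heights are at most $1$ by
\eqref{eq:top}. So all numbers have polynomial length.
\end{proof}

\subsection{Proofs of the Two Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
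Let $A$ be a layer with value $\lambda$. Let $R$ and $m$ be as they are when $A$ is
chosen, and put $R'=R\setminus A$. For nonempty $B\subseteq R'$, the choice of $A$
gives
\begin{align*}
 m(A)+m(B)&\le\lambda\big(\nu(A)+\nu(B)+w(A,R'\setminus B)+w(B,R'\setminus B)\big),\\
 m(A)&=\lambda\big(\nu(A)+w(A,B)+w(A,R'\setminus B)\big).
\end{align*}
Subtracting, $m(B)+\lambda w(A,B)\le\lambda(\nu(B)+w(B,R'\setminus B))$. The left
side is the updated mass of $B$. So the next layer has value at most $\lambda$.

For $u\in A$ and $v\in R'$, set $J(u,v)=\lambda w(u,v)=-J(v,u)$. To define $J$
inside $A$, let
\[
 b(u)=m(u)-\lambda\big(\mu(u)+\rho+w(\{u\},R')\big)\qquad(u\in A).
\]
The choice of $A$ gives $b(A)=0$, and $b(X)\le\lambda w(X,A\setminus X)$ for every
$X\subseteq A$. By the max-flow min-cut theorem, there is a flow $J$ inside $A$
with $|J(u,v)|\le\lambda w(u,v)$ and with net outflow $b(u)$ at each $u\in A$.

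Doing this for every layer defines $J$ on all pairs. For $u\in A$, the mass $m(u)$
is $\mu(u)h(u)$ plus the flow that $u$ receives from earlier layers. Substituting
this in the definition of $b(u)$ gives \eqref{eq:balance}. The inequality in
\eqref{eq:saturate} holds by construction. If $h'(u)>h'(v)$, then $u$ lies in an
earlier layer than $v$, so equality holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:persist}]
For $X\subseteq S$ we have
\[
 \delta_\rho(S\setminus X)=\delta_\rho(S)-w(X,V\setminus S)-\rho|X|+w(X,S\setminus X).
\]
Since $S$ is a $\theta$-core,
$\delta_\rho(S\setminus X)\ge\delta_\rho(S)-\theta\mu(X)$. Therefore
\begin{equation}\label{eq:trace}
 \rho|X|+w(X,V\setminus S)\le w(X,S\setminus X)+\theta\mu(X).
\end{equation}
Let $r=\sqrt{h'}$. Apply \eqref{eq:trace} to $X=\{u\in S:r(u)>z\}$ and integrate
over $z>0$. This gives
\begin{equation}\label{eq:coarea}
 \sum_{u\in S}\big(\rho+w(\{u\},V\setminus S)\big)r(u)\le
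 \sum_{\{u,v\}\subseteq S}w(u,v)|r(u)-r(v)|+\theta\sum_{u\in S}\mu(u)r(u).
\end{equation}

We first dispose of vertices of height zero. If $r(v)=0$, then
\eqref{eq:saturate} gives $J(v,z)\le0$ for all $z$. Equation \eqref{eq:balance} at
$v$ then forces $\mu(v)h(v)=0$ and $J(v,z)=0$ for all $z$. By the equality case of
\eqref{eq:saturate}, $w(u,v)=0$ whenever $r(u)>0$.

Let $S_+=\{u\in S:r(u)>0\}$. Divide \eqref{eq:balance} by $r(u)$ and sum over
$S_+$:
\begin{equation}\label{eq:test}
 \sum_{u\in S_+}\frac{\mu(u)h(u)}{r(u)}
 =\sum_{u\in S}(\mu(u)+\rho)r(u)+\sum_{u\in S_+}\sum_{v\in V}\frac{J(u,v)}{r(u)}.
\end{equation}
We bound the double sum one pair at a time.
\begin{itemize}
\item A pair with $u\in S_+$ and $v\notin S$ contributes at most $w(u,v)r(u)$, by
\eqref{eq:saturate}.
\item A pair inside $S$ with $r(u)>r(v)>0$ is saturated. Its two terms together
contribute
\[
 w(u,v)\,r(u)^2\Big(\frac1{r(u)}-\frac1{r(v)}\Big)
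 =-w(u,v)\,\frac{r(u)}{r(v)}\,\big(r(u)-r(v)\big)\le-w(u,v)|r(u)-r(v)|.
\]
\item Any other pair inside $S$ has equal heights or an end of height zero. It
contributes $0$, and it also has $w(u,v)|r(u)-r(v)|=0$.
\end{itemize}
Substituting these bounds in \eqref{eq:test} and applying \eqref{eq:coarea}, we get
\[
 \sum_{u\in S_+}\frac{\mu(u)h(u)}{r(u)}\le(1+\theta)\sum_{u\in S}\mu(u)r(u).
\]
Finally, $\mu(u)\sqrt{h(u)}=0$ on $S\setminus S_+$, so the Cauchy--Schwarz
inequality gives
\[
 \Big(\sum_{u\in S}\mu(u)\sqrt{h(u)}\Big)^2
 \le\Big(\sum_{u\in S_+}\frac{\mu(u)h(u)}{r(u)}\Big)
    \Big(\sum_{u\in S_+}\mu(u)r(u)\Big)
 \le(1+\theta)\Big(\sum_{u\in S}\mu(u)r(u)\Big)^2.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that some uniform sparsest cut has a side of at most $k$ vertices, where
$k^c\le n/2$. Take $\mu\equiv1$. The optimal sparsity is at least $\phi_k(\mu)/n$,
and the set $B$ of Theorem~\ref{thm:sse} has sparsity
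$\delta(B)/(|B|(n-|B|))\le2\alpha\phi_k(\mu)/n$. So for each fixed $\eps>0$,
sparsest cut has a constant-factor approximation on the instances in which an
optimal side has at most $n^{1/2-\eps}$ vertices.
\end{remark}

\section{Flat Clusterings: Partitions into Small Parts}\label{sec:flat}

Removing sparse sets greedily would lose a logarithmic factor in the usual
set-cover analysis. We instead cover every vertex many times, and then extract a
partition that pays for only one round of the cover.

\begin{theorem}\label{thm:flat}
Fix a feasible pair $(\alpha,c)$. There is a deterministic polynomial-time
algorithm that, given $G$ and $1\le k\le n$, returns a partition of weight at most
$2\alpha\cut_k$ whose parts have at most $k^c$ vertices.
\end{theorem}

The extraction is done by the following lemma, a derandomized form of the rounding
of \citet{KT02}. We prove it after the theorem.

\begin{lemma}\label{lem:round}
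Let $B_1,\dots,B_r$ be sets, possibly repeated, such that each vertex lies in at
least $L\ge1$ of them. In polynomial time one can find a partition of weight at most
$\frac1L\sum_j\delta(B_j)$ in which each part is contained in some $B_j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Fix $\alpha'<\alpha$ with $(\alpha',c)$ feasible. Fix a rational $\eps\in(0,1)$
with $\alpha'(\eps+\frac1{1-\eps})\le\alpha$, and let
$L=\lceil(1+\ln n)/\eps^2\rceil$.

We choose sets $B_1,B_2,\dots$ in rounds. Before round $j$, let $\ell(v)$ be the
number of chosen sets containing $v$, and define
\[
 \mu_j(v)=\begin{cases}(1-\eps)^{\ell(v)}&\text{if }\ell(v)<L,\\
 0&\text{otherwise.}\end{cases}
\]
If $\mu_j\equiv0$, stop. Otherwise let $B_j$ be the set returned by
Theorem~\ref{thm:sse} for $\mu_j$, with the pair $(\alpha',c)$. Since
$\mu_j(B_j)>0$, each round increases some count that is below $L$. So the number
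$r$ of rounds is at most $nL$, and at the end each vertex is covered at least $L$
times.

The parts $S$ of an optimal partition satisfy $\sum_S\delta(S)=2\cut_k$ and
$\sum_S\mu_j(S)=\mu_j(V)$. Hence $\phi_k(\mu_j)\le2\cut_k/\mu_j(V)$. With
$x_j=\mu_j(B_j)/\mu_j(V)$, we get
\[
 \delta(B_j)\le2\alpha'\cut_k\cdot x_j.
\]
Now $\mu_{j+1}(V)\le(1-\eps x_j)\mu_j(V)\le e^{-\eps x_j}\mu_j(V)$. Also
$\mu_1(V)=n$ and $\mu_r(V)\ge(1-\eps)^L$. Since $x_r\le1$ and
$\ln\frac1{1-\eps}\le\frac\eps{1-\eps}$,
\[
 \sum_{j=1}^rx_j\le1+\frac{\ln n}{\eps}+\frac{L}{1-\eps}
 \le L\Big(\eps+\frac1{1-\eps}\Big).
\]
Thus $\frac1L\sum_j\delta(B_j)\le2\alpha\cut_k$. As $|B_j|\le k^c$,
Lemma~\ref{lem:round} gives the required partition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For an edge $e$, let $\sigma(e)$ be the number of indices $j$ for which $B_j$
contains exactly one end of $e$. For $R\subseteq V$, put
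$\Phi(R)=\frac1L\sum_{e\subseteq R}w(e)\sigma(e)$. Then
$\Phi(V)=\frac1L\sum_j\delta(B_j)$. Every edge meets at least $L$ of the sets, so
\[
 \sum_j\big(\Phi(R)-\Phi(R\setminus B_j)\big)\ge L\,\Phi(R)
 =\sum_jw(R\cap B_j,R\setminus B_j).
\]
Sets disjoint from $R$ contribute zero to both sums. So if $R\ne\emptyset$, some
$B_j$ meeting $R$ satisfies
\[
 w(R\cap B_j,R\setminus B_j)\le\Phi(R)-\Phi(R\setminus B_j).
\]
Starting from $R=V$, make $R\cap B_j$ a part, delete it from $R$, and repeat. The
weights cut at these steps sum to at most $\Phi(V)$.
\end{proof}

\section{Similarity-Based Inputs: One Tree for All Slow Objectives}

We now merge the partitions for all values of $k$ into one tree. The algorithm
does not need to know the objective function.

\begin{algorithm}[ht]
\caption{Hierarchical Clustering for Slow Objectives}\label{alg:tree}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$. \textbf{Parameter:} a feasible pair $(\alpha,c)$.
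\State For $1\le k<n$, compute a partition $P_k$ by Theorem~\ref{thm:flat}. Let
$P_n=\{V\}$.
\State For each integer $i$, let $k(i)$ be the least $k$ such that $P_k$ has weight
at most $2^i$.
\State Let $Q_i$ be the common refinement of the partitions $P_{k(j)}$ with
$j\le i$.
\State \Return any cluster tree $T$ in which every part of every $Q_i$ is a cluster.
\end{algorithmic}
\end{algorithm}

The index $k(i)$ exists because $P_n$ has weight zero. It is constant once $2^i$ is
below the smallest edge weight, and it equals $1$ once $2^i\ge w(E)$. So only
polynomially many values of $i$ need to be considered. Since $Q_{i+1}$ refines
$Q_i$, the parts form a laminar family, and the tree in the last line exists.

\begin{theorem}\label{thm:profile}
For every feasible pair $(\alpha,c)$, Algorithm~\ref{alg:tree} runs in
deterministic polynomial time, and its output satisfies
\[
 W_T(k^c)\le8\alpha\cut_k\qquad\text{for all integers }k\ge1.
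\]
\end{theorem}
\begin{proof}
For $k\ge n$ the left side is zero, so let $k<n$. Let $p_k\le2\alpha\cut_k$ be the
weight of $P_k$, and let $i$ be any integer with $p_k\le2^i$. Then $k(i)\le k$, so
the parts of $Q_i$ have at most $k^c$ vertices. These parts are clusters of $T$.
Hence every edge with $|T_e|>k^c$ is cut by $Q_i$, and therefore by some
$P_{k(j)}$ with $j\le i$. This gives
\[
 W_T(k^c)\le\sum_{j\le i}2^j=2^{i+1}.
\]
If $p_k>0$, take the least such $i$, for which $2^{i+1}<4p_k$. If $p_k=0$, let
$i\to-\infty$.
\end{proof}

\subsection{Approximation Guarantees}

\begin{theorem}\label{thm:main}
Let $T$ be the output of Algorithm~\ref{alg:tree} with $(\alpha,c)=(2,5)$, and let
$T^*$ be any cluster tree.
\begin{enumerate}
\item For every nonnegative non-decreasing $f$,
\[
 \cost_f(T)\le16\sum_ew(e)\,f\big(|T^*_e|^5\big).
\]
In particular, $T$ is a $16\cdot5^p$-approximation for $f(x)=\ln^p(1+x)$, for
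every $p>0$.
\item For every $D$-slow admissible function $g$,
\[
 \Gamma_g(T)\le32D^3\,\Gamma_g(T^*).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F(k)=f(k^5)$. For an edge $e$, let $k_e$ be the least positive integer with
$|T_e|\le k_e^5$. Then $f(|T_e|)\le F(k_e)$, and the edges with $k_e>k$ have total
weight $W_T(k^5)$. Writing $F(k_e)$ as a telescoping sum and applying
Theorem~\ref{thm:profile},
\begin{equation}\label{eq:master}
 \cost_f(T)\le F(1)\,w(E)+16\sum_{k\ge1}\big(F(k+1)-F(k)\big)\cut_k.
\end{equation}
By \eqref{eq:lower}, $\cut_k\le W_{T^*}(k)$. Telescoping in the same way for $T^*$,
the right side is at most $16\sum_ew(e)F(|T^*_e|)$. This proves the first
inequality. The special case follows from $\ln(1+x^5)\le5\ln(1+x)$.

For the second part, let $x\ge2$ and $j=\lceil x/2\rceil$. Three applications of
$j\mapsto2j^2$ give $128j^8$, which is at least $(2j)^5\ge x^5$. So
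$\gamma(x^5)\le D^3\gamma(\lceil x/2\rceil)$. By Lemma~\ref{lem:gamma} and the first
part with $f=\gamma$,
\[
 \Gamma_g(T)\le2\cost_\gamma(T)\le32\sum_ew(e)\gamma\big(|T^*_e|^5\big)
 \le32D^3\sum_ew(e)\gamma\big(\lceil|T^*_e|/2\rceil\big)
 \le32D^3\,\Gamma_g(T^*).\qedhere
\]
\end{proof}

Together with Proposition~\ref{prop:examples}, this answers the question posed in
the introduction.

\subsection{Minimum Logarithmic Arrangement}

For a bijection $\pi:V\to\{1,\dots,n\}$ and an edge $e=\{u,v\}$, let
$d_\pi(e)=|\pi(u)-\pi(v)|$. Define
\[
 \Lambda(\pi)=\sum_ew(e)\log_2\big(1+d_\pi(e)\big).
\]
Within a factor of two, $\log_2(1+d)$ is the number of binary digits of $d$. Note
that an edge of length one has positive cost in this version.

\begin{corollary}\label{cor:mloga}
The left-to-right order $\pi$ of the leaves of the tree $T$ in
Theorem~\ref{thm:main} satisfies $\Lambda(\pi)\le240\,\Lambda(\pi^*)$ for every
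ordering $\pi^*$.
\end{corollary}
\begin{proof}
Cut the ordering $\pi^*$ after every $k$th position, with a uniformly random
offset. This shows that $\cut_k\le\sum_ew(e)\min\{1,d_{\pi^*}(e)/k\}$. For an
integer $d\ge1$,
\[
 \sum_{k\ge1}\log_2\Big(1+\frac1k\Big)\min\Big\{1,\frac dk\Big\}
 \le\log_2d+\frac d{\ln2}\sum_{k\ge d}\frac1{k^2}
 \le\log_2d+3\le3\log_2(1+d).
\]
Clusters are intervals of $\pi$, so $1+d_\pi(e)\le|T_e|$. Apply \eqref{eq:master}
with $f=\log_2$, for which $F(k)=5\log_2k$. We obtain
$\Lambda(\pi)\le\cost_{\log_2}(T)\le16\cdot5\cdot3\cdot\Lambda(\pi^*)$.
\end{proof}

\section{Worst-Case Limits: No Approximation Scheme}

The factor in Theorem~\ref{thm:sse} can be brought arbitrarily close to $1$. We
close by showing that this is not possible for the polylogarithmic objectives, so
a constant factor is the right type of guarantee for them.

\begin{theorem}\label{thm:apx}
Fix $p>0$ and a nonnegative function $g$ with $g(a,b)=(1+o(1))\ln^p(a+b)$ as
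$a+b\to\infty$. There is an $\eps>0$ such that no polynomial-time algorithm
approximates the minimum of $\Gamma_g$ within $1+\eps$, unless
$\mathrm{P}=\mathrm{NP}$. This applies to the admissible function $g_p$ and to
Dasgupta's cost with $f(x)=\ln^p(1+x)$.
\end{theorem}

A \emph{three-way cut} of a graph with three terminals is a partition into three
parts, each containing one terminal. \citet{DJP94} reduce Max-Cut to minimum
three-way cut. Their reduction uses one gadget of constant weight for each edge,
and every three-way cut has weight at least a positive constant in each gadget.
With the gap hardness of Max-Cut \citep{Has01}, it gives the following.

\begin{fact}\label{fact:threeway}
There are constants $\xi,C>0$ for which the following is NP-hard. Given a number
$z>0$ and a weighted graph $H$ with three terminals and total weight at most $Cz$,
distinguish the case that some three-way cut has weight at most $z$ from the case
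that all have weight at least $(1+\xi)z$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Fix a small $\eta>0$ and then a large integer $t$ such that
\begin{equation}\label{eq:gap}
 (1-6\eta)(1+\xi)\,t^p>(t+1)^p+C.
\end{equation}
Let $H$ have $m$ vertices. All $o(1)$ terms below refer to $m\to\infty$. For a
constant $d=d(\eta)$, one can construct in polynomial time a $d$-regular multigraph
$X$ on $N=\Theta(m^t)$ vertices whose nontrivial random-walk eigenvalues are at most
$\eta$ in absolute value \citep[see][]{HLW06}.

Create a terminal $(x,i)$ for each vertex $x$ of $X$ and each $i\in\{1,2,3\}$. For
each of the $M=Nd^2$ two-step walks $x_1,x_2,x_3$ in $X$, add a copy of $H$. Its
terminals are $(x_1,1),(x_2,2),(x_3,3)$, and its other vertices are new. Weights of
parallel edges are added. The resulting graph $G$ has at most $Mm$ vertices, and
each terminal belongs to $d^2$ copies.

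\emph{Suppose that $H$ has a three-way cut of weight at most $z$.} Use this cut in
every copy, and merge the parts that share a terminal. We obtain a partition of
weight at most $Mz$ whose parts have at most $d^2m$ vertices. Any tree having these
parts as clusters costs at most
\[
 (1+o(1))\big(Mz\ln^p(Mm)+MCz\ln^p(d^2m)\big)
 =(1+o(1))\big((t+1)^p+C\big)Mz\ln^pm.
\]

\emph{Suppose that all three-way cuts have weight at least $(1+\xi)z$.} Consider a
partition of $G$ into parts of at most $\eta N$ vertices. Let $U_{j,i}$ be the set
of $x$ such that $(x,i)$ lies in part $j$. Fix $i\neq i'$ and take a random
two-step walk. By the expander mixing lemma, applied to $X$ or to its square, the
terminals $(x_i,i)$ and $(x_{i'},i')$ lie in a common part with probability at most
\[
 \sum_j\left(\frac{|U_{j,i}||U_{j,i'}|}{N^2}
 +\eta\frac{\sqrt{|U_{j,i}||U_{j,i'}|}}{N}\right)\le2\eta.
\]
So at least $(1-6\eta)M$ copies have their terminals in three different parts. The
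partition cuts weight at least $(1+\xi)z$ in each of these copies. Hence
$\cut_{\lfloor\eta N\rfloor}\ge(1-6\eta)(1+\xi)Mz$. By \eqref{eq:lower}, every tree
costs at least
\[
 (1-o(1))(1-6\eta)(1+\xi)\,t^p\,Mz\ln^pm.
\]
By \eqref{eq:gap}, for large $m$ the two bounds differ by a constant factor
greater than $1$.
\end{proof}

\end{document}
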